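\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Wd}{\widetilde{W}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Stability of the Rademacher Complexity of Graph Neural Networks: Transport Discounted by Local Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-dependent generalization bound for a Graph Neural Network (GNN) transfers between datasets only if its complexity term is stable. Carrasco et al.\ proved that the empirical Rademacher complexity is Lipschitz in the Wasserstein distance between datasets. We prove a stronger inequality under the same hypotheses, in which the cost of moving a graph is divided, at each scale, by the square root of the number of sample graphs nearby. The resulting transport cost is optimal up to a universal constant for every pair of datasets when distances come from a graph invariant or from a hierarchy of invariants, such as the Weisfeiler--Leman iterations. For an arbitrary pseudo-metric it is optimal up to the logarithm of the number of classes whose counts differ. In particular, it determines the sensitivity to replacing one graph up to a constant. As a consequence, on data of covering dimension below two the empirical Rademacher complexity of $m$ graphs fluctuates by $O(1/m)$, where self-bounding inequalities give $O(m^{-3/4})$.
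\end{abstract}

\section{Introduction}

The expressive power of a GNN is commonly described by a graph invariant that the network cannot refine. For message passing this invariant is the Weisfeiler--Leman (WL) coloring \cite{xu,morris19}. The same description limits overfitting, since the number of distinguishable graphs controls the VC dimension \cite{morris23}. Other analyses bound generalization through the parameters of the network \cite{garg}, or through pseudo-metrics on graphs for which the network is Lipschitz \cite{chuang,vasileiou}.

Carrasco et al.\ \cite{carrasco} treat invariants and pseudo-metrics together by means of the empirical Rademacher complexity $\R_S$. Their stability theorem states that two samples of $m$ graphs satisfy
\begin{equation}\label{eq:source}
|\R_S(\F)-\R_{S'}(\F)|\le \alpha\, W_1(S,S').
\end{equation}
For a class bounded by an invariant, $W_1$ is the total variation distance between the class frequencies and $\alpha=2$. For a $\lambda$-Lipschitz class, $W_1$ is the Wasserstein distance and $\alpha=\lambda$.

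This bound can be far from the truth. Take two independent samples from $p\le m$ equally likely classes. The right side of \eqref{eq:source} is typically of order $\sqrt{p/m}$, yet both complexities already lie in $[0,\sqrt{p/m}]$. For independent samples, the best general estimate we know of comes from the self-bounding property of Rademacher averages \cite{blm03,pellegrina}, and here it gives $p^{1/4}m^{-3/4}$. We show that the correct worst-case order is $\sqrt p/m$. The loss in \eqref{eq:source} arises because each graph is moved as if it were alone, whereas the random signs of its neighbors mask most of its effect.

Our \emph{contributions} are the following.

\paragraph{(i) Density-discounted stability.} We bound $|\R_S-\R_{S'}|$ by an explicit transport cost $\Wd$ that decreases as the samples become denser (Theorem~\ref{thm:main}). No assumption is added to those of \eqref{eq:source}, and the bound is never larger.

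\paragraph{(ii) Tightness for each pair of datasets.} We compare $\Wd$ with the best bound that the hypotheses allow for the given pair $S,S'$. They agree up to a universal constant for invariants, for hierarchies of invariants, and for one replacement in any pseudo-metric. In all other cases they agree up to a logarithm (Theorem~\ref{thm:tight}).

\paragraph{(iii) Faster rates under perturbation and resampling.} We obtain perturbation bounds that decay with the sample size, and a concentration inequality for $\R_S$ whose scale $\sqrt p/m$ on $p$ classes is optimal (Section~\ref{sec:across}).

\section{Notation and preliminaries}

\paragraph{Graphs and invariants.} Let $\G$ be the set of finite attributed graphs. Throughout, $S=(G_1,\dots,G_m)$ and $S'=(G'_1,\dots,G'_m)$ are samples, with repetitions allowed. For a graph invariant $T$ and a value $c$, let $\mu^T_S(c)$ be the fraction of $S$ on which $T=c$. A class $\F$ of functions $\G\to[-1,1]$ is \emph{bounded by $T$} if each $f\in\F$ depends on $G$ only through $T(G)$. All classes are nonempty.

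\paragraph{Admissible classes.} Fix a pseudo-metric $\rho\le2$ on $\G$. A class $\F$ of functions $\G\to[-1,1]$ is \emph{$\rho$-admissible} if $|f(G)-f(H)|\le\rho(G,H)$ for all $f\in\F$ and $G,H\in\G$. This covers both regimes of \cite{carrasco}:
\begin{itemize}
\item being bounded by $T$ is admissibility for $\rho_T(G,H)=2\cdot\one\{T(G)\ne T(H)\}$;
\item being $\lambda$-Lipschitz for a pseudo-metric $\mathrm d$ is admissibility for $\rho=\min\{\lambda\mathrm d,2\}$.
\end{itemize}
To impose both conditions, take the largest pseudo-metric below these two. A \emph{$\rho$-class} is a maximal set of graphs at mutual distance zero. We call $\rho$ an \emph{ultrametric} if always $\rho(G,H)\le\max\{\rho(G,K),\rho(K,H)\}$. The least number of closed $\varepsilon$-balls that cover a set $K$ is $\mathcal N(K,\rho,\varepsilon)$.

\paragraph{Rademacher complexity.} With independent uniform signs $\sigma_i$, set
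\[
\R_S(\F)=\frac1m\,\E_\sigma\sup_{f\in\F}\sum_{i=1}^m\sigma_if(G_i),
\qquad \R_m(\F)=\E_{S\sim\mathcal D^m}\R_S(\F).
\]
To avoid questions of measurability, data distributions $\mathcal D$ have countable support.

\paragraph{The stability modulus.} The best bound for the pair $S,S'$ that uses only admissibility is
\[
\Delta_\rho(S,S')=\sup\bigl\{|\R_S(\F)-\R_{S'}(\F)| : \F\text{ is $\rho$-admissible}\bigr\}.
\]
Let $W_\rho(S,S')=\min_\pi\frac1m\sum_i\rho(G_i,G'_{\pi(i)})$, with the minimum over permutations. In both regimes $W_\rho\le\alpha W_1$, so \eqref{eq:source} follows from $\Delta_\rho\le W_\rho$.

\section{Stability bounds: From equivalence classes to metrics}

\subsection{Stability under a graph invariant}

For an invariant, stability is governed by the square roots of the class frequencies. Define
\[
h_T(S,S')=\frac1{\sqrt m}\sum_c\Bigl|\sqrt{\mu^T_S(c)}-\sqrt{\mu^T_{S'}(c)}\Bigr|.
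\]

\begin{proposition}[Stability for partitions]\label{prop:discrete}
If $\F$ is bounded by $T$, then
\begin{equation}\label{eq:discrete}
\R_S(\F)-\R_{S'}(\F)\le\sqrt{\frac{8}{\pi m}}\sum_c\Bigl(\sqrt{\mu^T_S(c)}-\sqrt{\mu^T_{S'}(c)}\Bigr)_+,
\end{equation}
and the constant $\sqrt{8/\pi}$ is optimal. Moreover, every pair of samples satisfies
\[
\tfrac1{60}\,h_T(S,S')\le\Delta_{\rho_T}(S,S')\le\sqrt{8/\pi}\;h_T(S,S').
\]
\end{proposition}

The proof is in Appendix~\ref{app:discrete}. Moving one graph between two classes of size about $n$ changes the complexity by $O(1/(m\sqrt n))$, compared with $2/m$ in \eqref{eq:source}. A more expressive invariant has smaller classes and therefore gives a weaker guarantee.

\subsection{Stability under a pseudo-metric}

The proof of Proposition~\ref{prop:discrete} relies on exact repetitions, which may be absent in a general pseudo-metric. Our main result shows that nearby graphs have the same effect. Let
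\[
N_S(G,r)=\#\{j:\rho(G,G_j)\le r\}.
\]

\begin{definition}[Discounted transport cost]
For $G\in S$ and $G'\in S'$, put
\[
\omega(G,G')=\int_0^{\rho(G,G')/2}\left(\frac1{\sqrt{N_S(G,r)}}+\frac1{\sqrt{N_{S'}(G',r)}}\right)dr,
\]
and let $\Wd_\rho(S,S')=\min_\pi\frac1m\sum_{i}\omega(G_i,G'_{\pi(i)})$.
\end{definition}

Both counts are at least one, so $\omega\le\rho$ and $\Wd_\rho\le W_\rho$. Like $W_\rho$, the new cost is computed from the pairwise distances by solving one assignment problem.

\begin{theorem}[Density-discounted stability]\label{thm:main}
For every $\rho$-admissible class $\F$ and all samples $S,S'$ of size $m$,
\[
|\R_S(\F)-\R_{S'}(\F)|\le\min_\pi\frac1m\sum_{i=1}^m\min\bigl\{\rho(G_i,G'_{\pi(i)}),\;24\,\omega(G_i,G'_{\pi(i)})\bigr\}.
\]
In particular, $\Delta_\rho\le\min\{W_\rho,\,24\Wd_\rho\}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Convexity bounds the effect of one replacement by a difference of two second-order Fourier coefficients of the supremum, taken on a slightly enlarged sample. These coefficients are symmetric in their two indices. They also vary slowly in one index once they are averaged over the other. We can therefore spread both indices over growing neighborhoods, at a price that falls with the size of the neighborhood. Performing the replacements in random order gives the theorem.

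\subsection{Tightness for each pair of datasets}

Call a $\rho$-class \emph{unbalanced} if it occurs a different number of times in $S$ and in $S'$. Let $p_*$ be the number of unbalanced classes. If $p_*=0$, then $\Delta_\rho=\Wd_\rho=0$.

\begin{theorem}[Two-sided bounds on the modulus]\label{thm:tight}
For every pseudo-metric $\rho\le2$ and all $S,S'$ with $p_*\ge1$,
\[
\frac{\Wd_\rho(S,S')}{720\,(1+\ln p_*)}\le\Delta_\rho(S,S')\le24\,\Wd_\rho(S,S').
\]
If $\rho$ is an ultrametric, the denominator can be replaced by $120$. For general $\rho$, it cannot be replaced by a quantity that is $o(\sqrt{\ln p_*})$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Samples that differ in one graph have $p_*\le2$, so their modulus is determined up to a universal constant in every pseudo-metric. The ultrametric case has a closed form. It applies, for instance, when $T_\ell$ is the multiset of WL colors after $\ell$ rounds.

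\begin{corollary}[Hierarchies of invariants]\label{cor:wl}
Let $T_1,\dots,T_L$ be invariants, each refining the previous one. Let $\rho(G,H)=\sum_\ell w_\ell\one\{T_\ell(G)\ne T_\ell(H)\}$, where $w_\ell>0$ and $\sum_\ell w_\ell\le2$. Then, for all $S,S'$,
\[
\frac1{120}\sum_{\ell=1}^Lw_\ell\,h_{T_\ell}(S,S')\le\Delta_\rho(S,S')\le48\sum_{\ell=1}^Lw_\ell\,h_{T_\ell}(S,S').
\]
\end{corollary}

\section{Robustness and generalization across datasets}\label{sec:across}

We now draw three consequences, all proved in Appendix~\ref{app:across}. Suppose first that every graph moves by at most $\tau$. The robustness corollary of \cite{carrasco} bounds the change in complexity by $\tau$, for any sample size.

\begin{corollary}[Perturbations]\label{cor:perturb}
If $\F$ is $\rho$-admissible and $\rho(G_i,G'_i)\le\tau$ for all $i$, then
\[
|\R_S(\F)-\R_{S'}(\F)|\le\min\left\{\tau,\ \frac{48}{\sqrt m}\int_0^{\tau/2}\sqrt{\min\{m,\mathcal N(S\cup S',\rho,r/2)\}}\,dr\right\}.
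\]
\end{corollary}

If the covering numbers are $O(r^{-s})$ with $s<2$, this is $O(\tau^{1-s/2}/\sqrt m)$. Under independent resampling the individual changes also partly cancel, which gives a further gain.

\begin{theorem}[Resampling]\label{thm:resample}
Let $\F$ be $\rho$-admissible, let $K$ be the set of graphs in the support of $\mathcal D$, and put
\[
v=144\left(\int_0^{1/2}\sqrt{\min\{m,\mathcal N(K,\rho,r/2)\}}\,dr\right)^2.
\]
For $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$,
\[
|\R_S(\F)-\R_m(\F)|\le\frac{\sqrt{2v\ln(2/\delta)}+\frac23\ln(2/\delta)}{m}.
\]
If $\F$ is bounded by an invariant $T$ that takes $p$ values on $K$, one may take $v=p$. If these values are equally likely and $p\le m$ is even, then for some class bounded by $T$ the standard deviation of $\R_S$ is at least $\sqrt p/(4\pi m)$.
\end{theorem}

Self-bounding gives deviations of order $\sqrt{\R_m/m}$, which is at best $m^{-3/4}$ when $\R_m$ is at least of order $m^{-1/2}$. With covering numbers $O(r^{-s})$, Theorem~\ref{thm:resample} gives $1/m$ for $s<2$, $(\ln m)/m$ for $s=2$, and $m^{-1/2-1/s}$ for $s>2$. This beats $m^{-3/4}$ whenever $s<4$.

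\begin{corollary}[Cross-dataset generalization]\label{cor:gen}
Let $\F$ be $\rho$-admissible, and let the loss take values in $[0,1]$ and be $\gamma$-Lipschitz in the prediction. Write $L$ and $L_{S'}$ for the true and empirical risks. With probability at least $1-\delta$ over an i.i.d.\ labeled sample $S'$, every $f\in\F$ and every reference sample $S$ satisfy
\[
L(f)-L_{S'}(f)\le2\gamma\Bigl[\R_S(\F)+\min\{W_\rho(S,S'),24\Wd_\rho(S,S')\}\Bigr]+3\sqrt{\frac{\ln(2/\delta)}{2m}}.
\]
\end{corollary}

\section{Conclusion}

The change in the empirical Rademacher complexity depends on how far the graphs move and on how many other graphs surround them. The cost $\Wd_\rho$ accounts for both, under the hypotheses of the Wasserstein bound. For invariants and their hierarchies it gives the best possible bound on every pair of datasets, up to a constant.

\paragraph{Limitations \& Future work.} For general pseudo-metrics, the worst ratio $\Wd_\rho/\Delta_\rho$ lies between the orders $\sqrt{\ln p_*}$ and $\ln p_*$, and we do not determine it. Our lower bounds concern the least stable admissible class, so a particular architecture may do better. The discount also requires the samples to be dense at the scale of the displacement. Finally, we have not optimized the constants, except in \eqref{eq:discrete}.

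\begin{thebibliography}{99}\small
\bibitem{akt} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.
\bibitem{blm03} S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Ann.\ Probab.}, 31, 2003.
\bibitem{blm09} S.~Boucheron, G.~Lugosi, and P.~Massart. On concentration of self-bounding functions. \emph{Electron.\ J.\ Probab.}, 14, 2009.
\bibitem{ckr} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.
\bibitem{carrasco} M.~Carrasco, C.~F.~Deberaldini Netto, V.~A.~Martirosyan, E.~Okoyomon, and C.~Graziani. On the Rademacher complexity of graph neural networks: Unifying expressivity and geometry. arXiv:2510.10101.
\bibitem{chatterjee} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.
\bibitem{chuang} C.-Y.~Chuang and S.~Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. \emph{NeurIPS}, 2022.
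\bibitem{frt} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J.\ Comput.\ Syst.\ Sci.}, 69, 2004.
\bibitem{garg} V.~Garg, S.~Jegelka, and T.~Jaakkola. Generalization and representational limits of graph neural networks. \emph{ICML}, 2020.
\bibitem{gkk} L.-A.~Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Adaptive metric dimensionality reduction. arXiv:1302.2752.
\bibitem{haagerup} U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.}, 70, 1981.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{luxburg} U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{JMLR}, 5, 2004.
\bibitem{maurer} A.~Maurer. Concentration inequalities for functions of independent variables. \emph{Random Struct.\ Algorithms}, 29, 2006.
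\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{morris19} C.~Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem{morris23} C.~Morris, F.~Geerts, J.~T\"onshoff, and M.~Grohe. WL meet VC. \emph{ICML}, 2023.
\bibitem{pellegrina} L.~Pellegrina. Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103.
\bibitem{sharma} S.~Sharma. Dimension-free comparison estimates for suprema of some canonical processes. arXiv:2312.14308.
\bibitem{vasileiou} A.~Vasileiou, B.~Finkelshtein, F.~Geerts, R.~Levie, and C.~Morris. Covered forest: Fine-grained generalization analysis of graph neural networks. \emph{ICML}, 2025.
\bibitem{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.
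\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{Additional related works}

Multiscale estimates for Lipschitz classes on a single sample, and for empirical Wasserstein distances, are classical \cite{luxburg,weed}. Subtracting two such estimates does not control a difference of complexities. Gottlieb et al.\ \cite{gkk} compare a sample with a perturbed one and, as in \eqref{eq:source}, pay for the displacement without a discount.

The use of second derivatives of a supremum comes from Gaussian comparison inequalities \cite{chatterjee}; see \cite{sharma} for comparisons between Rademacher and Gaussian suprema. The coefficients $\Gamma(i,j)$ below are discrete analogues of those derivatives, and replacing one term at a time is Lindeberg's method. The random partitions in Lemma~\ref{lem:frt} and their analysis are due to Calinescu, Karloff and Rabani \cite{ckr} and to Fakcharoenphol, Rao and Talwar \cite{frt}.

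\section{Binomial estimates and concentration}

Let $Z_n$ be a sum of $n$ independent signs, and put $q_n=\max_z\Pr(Z_n=z)$ and $a(n)=\E|Z_n|$. Then $q_{2j}=\binom{2j}{j}4^{-j}$ and $q_{2j-1}=q_{2j}$. The sequence $(j+\frac14)q_{2j}^2$ is increasing, because $(4j+5)(2j+1)^2-(4j+1)(2j+2)^2=1$. It starts at $\frac14$ and tends to $\frac1\pi$ by Stirling's formula. Using also the convexity of $t^{-1/2}$, we obtain
\begin{equation}\label{eq:q}
q_n\le\sqrt{\frac{2}{\pi(n+1/2)}}\le\sqrt{\frac8\pi}\bigl(\sqrt{n+1}-\sqrt n\bigr)\quad(n\ge0),
\qquad q_n\ge\frac1{\sqrt{2n+1}}\quad(n\text{ even}).
\end{equation}
For a uniform sign $\epsilon$ and $t\ge0$,
\begin{equation}\label{eq:kink}
\E|y+t\epsilon|=|y|+(t-|y|)_+.
\end{equation}
Hence $a(n+1)-a(n)=\Pr(Z_n=0)$, and for $n>n'$,
\begin{equation}\label{eq:a}
a(n)-a(n')\ge\frac{\#\{j\text{ even}:n'\le j<n\}}{\sqrt{2n}}.
\end{equation}
We also use Khintchine's inequality $a(n)\ge\sqrt{n/2}$ \cite{haagerup} and the following known result.

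\begin{lemma}[\cite{maurer,blm09}]\label{lem:conc}
Let $Y\ge0$ be a bounded function of $m$ independent variables, and let $Y_i$ be a function of all but the $i$th. If $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)^2\le v$ always, then $\Pr(|Y-\E Y|\ge t)\le2\exp\bigl(-t^2/(2v+2t/3)\bigr)$ for all $t>0$.
\end{lemma}

\section{Proofs}

For a list $X=(x_1,\dots,x_n)$ of graphs, write $\Phi(X)=\Phi_\F(X)=\E\sup_{f\in\F}\sum_i\sigma_if(x_i)$. This does not depend on the order of the list, and $\Phi(S)=m\R_S(\F)$. We write $(X,x)$ for the list with $x$ appended.

\subsection{Bounds for partitions}\label{app:discrete}

For a set $A$ of graphs, let $n_A$ and $n'_A$ count the entries of $S$ and $S'$ in $A$. For a partition $\cP$ of the graphs that occur in $S$ or $S'$, put
\[
H(\cP)=\sum_{A\in\cP}\frac{|n_A-n'_A|}{\sqrt{\max\{n_A,n'_A\}}}.
\]
Each term is between one and two times $|\sqrt{n_A}-\sqrt{n'_A}|$. The partition $\cP_T$ induced by $T$ therefore satisfies
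\begin{equation}\label{eq:Hh}
m\,h_T\le H(\cP_T)\le2m\,h_T.
\end{equation}
Let $D^\pm(\cP)\ge0$ be the supremum of $\pm(\Phi_\F(S)-\Phi_\F(S'))$ over classes $\F$ of $[-1,1]$-valued functions that are constant on the cells of $\cP$.

\begin{lemma}\label{lem:partition}
$H(\cP)\le30\,(D^+(\cP)+D^-(\cP))$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to show that the cells with $n_A>n'_A$ contribute at most $29D^++D^-$ to $H$. If $A_1,A_2,\dots$ are disjoint unions of cells, the class $\{\sum_j\pm\one_{A_j}\}$ gives
\begin{equation}\label{eq:signs}
D^+\ge\sum_j\bigl(a(n_{A_j})-a(n'_{A_j})\bigr).
\end{equation}
Call a cell \emph{exceptional} if $n_A=n'_A+1$ and $n'_A$ is odd. For any other cell with $n_A>n'_A$, at least a third of the integers in $[n'_A,n_A)$ are even. By \eqref{eq:a} and \eqref{eq:signs}, these other cells contribute at most $3\sqrt2\,D^+$.

Order the exceptional cells so that their counts in $S$ satisfy $n_1\le n_2\le\cdots$. Merge cells $2j-1$ and $2j$ whenever both exist. The two counts of the union differ by $2$ and are at most $2n_{2j}$, so its term in \eqref{eq:signs} is at least $1/(2\sqrt{n_{2j}})$. Hence
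\[
\sum_{i\ge2}n_i^{-1/2}\le2\sum_jn_{2j}^{-1/2}\le4D^+.
\]

It remains to treat the first exceptional cell $A$, if there is one. It contributes $n^{-1/2}$, where $n=n_1\ge2$ is even. Put $M=m-n$. If $M=0$, the complement $A^c$ has counts $0$ and $1$, and the class $\{\pm\one_{A^c}\}$ gives $D^-\ge1$.

If $M\ge1$, take the class $\{\pm(\one_A+\theta\one_{A^c})\}$ with $\theta=1/(3\sqrt M)$. Let $\xi=\theta Z'_M$ and $Y=Z_{n-1}+\xi$, where $Z'_M$ is an independent sum of $M$ signs. By \eqref{eq:kink},
\[
\Phi(S)-\Phi(S')=\E|Y+\epsilon|-\E|Y+\theta\epsilon|
=\E(1-|Y|)_+-\E(\theta-|Y|)_+\ge(1-\theta)\,\E(1-|Y|)_+.
\]
Given $\xi$ with $0<|\xi|\le1$, the event $Z_{n-1}=-\operatorname{sign}\xi$ has probability $q_{n-1}=q_n$, and on it $1-|Y|=|\xi|$. Thus $\E(1-|Y|)_+\ge q_n\E(|\xi|-\xi^2)$. Khintchine's inequality and \eqref{eq:q} give
\[
D^+\ge\frac23\Bigl(\frac1{3\sqrt2}-\frac19\Bigr)\frac1{\sqrt{5n/2}}\ge\frac1{20\sqrt n}.
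\]
Since $3\sqrt2+4+20\le29$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:discrete}]
Suppose that a list $X$ has $n$ entries in the $T$-class of $x$. Condition on the signs of its other entries. The supremum is then a convex $1$-Lipschitz function $\phi$ of the sum of the signs in this class. Appending $x$ changes its conditional mean by
\[
\sum_{z\in\mathbb Z}\Pr(Z_n=z)\,\frac{\phi(z+1)-2\phi(z)+\phi(z-1)}2.
\]
The second differences are nonnegative and telescope to at most $2$. Therefore
\begin{equation}\label{eq:addone}
0\le\Phi(X,x)-\Phi(X)\le q_n.
\end{equation}
Let $n_c$ and $n'_c$ be the class counts. Pass from $S$ to $S'$ by deleting surplus graphs and then adding missing ones. This gives $\Phi(S)-\Phi(S')\le\sum_c\sum_{n'_c\le n<n_c}q_n$, and \eqref{eq:q} yields \eqref{eq:discrete} and the upper bound on $\Delta_{\rho_T}$.

For optimality of the constant, take $\F=\{\pm\one\{T=c\}\}$ and samples that differ in one graph, with $n_c=n+1$ and $n'_c=n$ even. Then $\Phi(S)-\Phi(S')=q_n$, and $q_n/(\sqrt{n+1}-\sqrt n)\to\sqrt{8/\pi}$. Finally, Lemma~\ref{lem:partition} and \eqref{eq:Hh} give $2m\Delta_{\rho_T}\ge D^+(\cP_T)+D^-(\cP_T)\ge mh_T/30$.
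\end{proof}

\subsection{Stability under a pseudo-metric}\label{app:main}

\begin{lemma}[One replacement]\label{lem:one}
Let $\F$ be a class of $[-1,1]$-valued $1$-Lipschitz functions on any pseudo-metric space with distance $\rho$. Let $X=(x_1,\dots,x_n)$ be a list of points, let $x,y$ be points, and put $d=\rho(x,y)$ and $N_z(r)=1+\#\{i\le n:\rho(z,x_i)\le r\}$. Then
\[
\Phi(X,x)-\Phi(X,y)\le12\int_0^{d/2}\frac{dr}{\sqrt{N_x(r)}}+4\int_0^{d/2}\frac{dr}{\sqrt{N_y(r)}}.
\]
\end{lemma}

\begin{proof}
We may assume $d>0$. Add three indices $a,b,c$, with $x_a=x_b=x$ and $x_c=y$, and let $I=\{1,\dots,n,a,b,c\}$. Define
\[
\psi(\sigma)=\sup_{f\in\F}\sum_{i\in I}\sigma_if(x_i),\qquad
\Gamma(i,j)=\Gamma(j,i)=\E[\sigma_i\sigma_j\psi(\sigma)]\quad(i\ne j).
\]
For disjoint nonempty $A,B\subseteq I$, let $\Gamma(A,B)$ be the average of $\Gamma$ over $A\times B$, and write $\Gamma(i,B)=\Gamma(\{i\},B)$.

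\paragraph{Step 1: reduction to two coefficients.} With a further independent sign $\epsilon$, the function
\[
U(t)=\E\sup_{f\in\F}\Bigl[\sum_{i\le n}\sigma_if(x_i)+\epsilon\bigl(tf(x)+(1-t)f(y)\bigr)\Bigr]
\]
is convex on $\mathbb R$. It satisfies $U(1)=\Phi(X,x)$ and $U(0)=\Phi(X,y)$.

The variable $\sigma_a(\sigma_b-\sigma_c)$ is nonzero on two events, each of probability $\frac14$. If $\sigma_a=\sigma_b=-\sigma_c$, it equals $2$, and the three added terms sum to $\sigma_a(2f(x)-f(y))$. If $\sigma_a=-\sigma_b=\sigma_c$, it equals $-2$, and they sum to $\sigma_af(y)$. On each event $\sigma_a$ is uniform. Hence
\begin{equation}\label{eq:step1}
\Gamma(a,b)-\Gamma(a,c)=\tfrac12\bigl(U(2)-U(0)\bigr)\ge U(1)-U(0)=\Phi(X,x)-\Phi(X,y).
\end{equation}

\paragraph{Step 2: averaging one index.} For distinct $i,j$ and nonempty $B\subseteq I\setminus\{i,j\}$, we claim that
\begin{equation}\label{eq:step2}
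|\Gamma(i,B)-\Gamma(j,B)|\le\frac{\rho(x_i,x_j)}{\sqrt{|B|}}.
\end{equation}
The difference equals $\E[\bar\sigma_B(\sigma_i-\sigma_j)\psi]$, where $\bar\sigma_B$ is the mean of the signs in $B$. Fix all signs except $\sigma_i$ and $\sigma_j$. The conditional mean of $(\sigma_i-\sigma_j)\psi$ is $\frac12(\psi_{+-}-\psi_{-+})$, where the subscripts give $(\sigma_i,\sigma_j)$. Its absolute value is at most $\sup_f|f(x_i)-f(x_j)|\le\rho(x_i,x_j)$. Since $\E|\bar\sigma_B|\le|B|^{-1/2}$, the claim follows.

\paragraph{Step 3: growing the neighborhoods.} Sort the entries of $X$ at distance less than $d/2$ from $x$, and denote their distances from $x$ by $r_2\le\dots\le r_{K_x}$. If there are none, $K_x=1$. Define $s_2\le\dots\le s_{K_y}$ in the same way for $y$, and put $K=\min\{K_x,K_y\}$.

For $1\le k\le K$, let $A_k$ consist of $a$, $b$ and the indices of the first $k-1$ entries near $x$. Let $B_k$ consist of $c$ and the indices of the first $k-1$ entries near $y$. These sets are disjoint by the triangle inequality, with $|A_k|=k+1$ and $|B_k|=k$. Let $g_k$ be the average of $\Gamma$ over pairs of distinct elements of $A_k$, and let $e_k=\Gamma(A_k,B_k)$. Since $\psi$ is symmetric in $\sigma_a$ and $\sigma_b$, the left side of \eqref{eq:step1} equals $g_1-e_1$.

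Fix $2\le k\le K$, and write $A_k=A_{k-1}\cup\{u\}$ and $B_k=B_{k-1}\cup\{w\}$. Put
\[
\eta_k=\frac1{\sqrt{k-1}}-\frac1{\sqrt k}\ge\frac1{2k\sqrt{k-1}}.
\]
The points indexed by $A_k$ have diameter at most $2r_k$, and those indexed by $B_k$ have diameter at most $2s_k$. A fraction $2/(k+1)$ of the pairs in $A_k$ contain $u$. So, by \eqref{eq:step2},
\begin{align*}
|g_k-g_{k-1}|&=\frac2{k+1}\,\Bigl|\frac1k\sum_{i\in A_{k-1}}\bigl[\Gamma(u,A_{k-1}\setminus\{i\})-\Gamma(i,A_{k-1}\setminus\{i\})\bigr]\Bigr|\\
&\le\frac{4r_k}{(k+1)\sqrt{k-1}}\le8r_k\eta_k.
\end{align*}
For $e_k$, add $w$ first and then $u$. Again by \eqref{eq:step2},
\begin{align*}
|e_k-e_{k-1}|&\le\frac{|\Gamma(w,A_{k-1})-\Gamma(B_{k-1},A_{k-1})|}{k}+\frac{|\Gamma(u,B_k)-\Gamma(A_{k-1},B_k)|}{k+1}\\
&\le\frac{2s_k}{k\sqrt k}+\frac{2r_k}{(k+1)\sqrt k}\le4(s_k+r_k)\eta_k.
\end{align*}
Finally, $g_K-e_K$ is the average of $\Gamma(i,A_K\setminus\{i\})-\Gamma(j,A_K\setminus\{i\})$ over $i\in A_K$ and $j\in B_K$. Here $\rho(x_i,x_j)\le2d$, so $|g_K-e_K|\le2d/\sqrt K$. Summing these estimates gives
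\begin{equation}\label{eq:step3}
g_1-e_1\le\sum_{k=2}^K(12r_k+4s_k)\eta_k+\frac{2d}{\sqrt K}.
\end{equation}

\paragraph{Step 4: summation by parts.} Set $r_1=0$ and $r_{K_x+1}=d/2$. Then $N_x=k$ on $[r_k,r_{k+1})$, so
\[
\int_0^{d/2}\frac{dr}{\sqrt{N_x(r)}}=\sum_{k=1}^{K_x}\frac{r_{k+1}-r_k}{\sqrt k}=\sum_{k=2}^{K_x}r_k\eta_k+\frac d{2\sqrt{K_x}}.
\]
The analogous identity holds for $y$. Since $K$ equals $K_x$ or $K_y$, we have $2d/\sqrt K\le6d/\sqrt{K_x}+2d/\sqrt{K_y}$. The lemma now follows from \eqref{eq:step1} and \eqref{eq:step3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi$ and relabel $S'$ so that $\pi$ is the identity. Replace $G_i$ by $G'_i$ one index at a time, in a uniformly random order. Let $\xi_i$ be the decrease of $\Phi$ when index $i$ is treated, so that $\Phi(S)-\Phi(S')=\sum_i\E\xi_i$. By admissibility, $\xi_i\le\rho(G_i,G'_i)$.

Now apply Lemma~\ref{lem:one} with $x=G_i$, $y=G'_i$, and $X$ the other $m-1$ current graphs. Fix $r$, and let $J=\{j:\rho(G_i,G_j)\le r\}$. This set contains $i$ and has $N=N_S(G_i,r)$ elements. The count $N_x(r)$ is at least the number of $j\in J$ treated no earlier than $i$, which is uniform on $\{1,\dots,N\}$. Therefore
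\[
\E\,N_x(r)^{-1/2}\le\frac1N\sum_{k=1}^Nk^{-1/2}\le\frac2{\sqrt{N_S(G_i,r)}}.
\]
Counting the indices treated no later than $i$ gives $\E\,N_y(r)^{-1/2}\le2/\sqrt{N_{S'}(G'_i,r)}$ in the same way. Integrating over $r$ yields $\E\xi_i\le24\,\omega(G_i,G'_i)$. Sum the smaller of the two bounds over $i$, and then exchange the roles of $S$ and $S'$.
\end{proof}

\subsection{Tightness}\label{app:tight}

Let $V$ be the finite metric space of $\rho$-classes that occur in $S$ or $S'$. A \emph{hierarchy} is a family $(\cP_r)_{0<r<2}$ of partitions of $V$ with two properties: $\cP_r$ refines $\cP_{r'}$ for $r\le r'$, and every cell of $\cP_r$ that contains an unbalanced class has diameter at most $r$.

\begin{lemma}\label{lem:hier}
Let $\kappa\ge1$, and let $(\cP_r)$ be a random hierarchy such that
\begin{equation}\label{eq:sep}
\int_0^2\Pr(\cP_r\text{ separates $u$ and $w$})\,dr\le\kappa\,\rho(u,w)\qquad\text{for all }u,w\in V.
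\end{equation}
Then
\[
m\Wd_\rho\le\E\int_0^2H(\cP_r)\,dr\le120\,\kappa\,m\Delta_\rho.
\]
\end{lemma}

\begin{proof}
For the first inequality, fix the hierarchy. Match as many entries of $S$ and $S'$ as possible within each $\rho$-class. Continue within the cells of the finitely many distinct partitions $\cP_r$, from finest to coarsest, and match the remainder arbitrarily. In each cell $A\in\cP_r$, exactly $(n_A-n'_A)_+$ entries of $S$ and $(n'_A-n_A)_+$ entries of $S'$ have their partner outside $A$.

Suppose that a matched pair has $\rho(G,G')>2r$. Both graphs then lie in unbalanced classes. Their cells $A,A'\in\cP_r$ have diameter at most $r$, so $A\ne A'$, $N_S(G,r)\ge n_A$ and $N_{S'}(G',r)\ge n'_{A'}$. The integrands that define $\omega$, summed over these pairs, are thus at most $H(\cP_r)$. Integration over $r$ proves the first inequality.

For the second, give each partition $\cP$ of $V$ the weight $\beta_\cP=\int_0^2\Pr(\cP_r=\cP)\,dr$. The weights sum to $2$. For each $\cP$, choose a class $\F_\cP$ of $[-1,1]$-valued functions that are constant on its cells, and let
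\[
\F=\Bigl\{\frac1{2\kappa}\sum_\cP\beta_\cP f_\cP : f_\cP\in\F_\cP\text{ for each }\cP\Bigr\}.
\]
These functions take values in $[-1,1]$ and are $1$-Lipschitz on $V$ by \eqref{eq:sep}. Extend each to $\G$ by $G\mapsto\min_{u\in V}(f(u)+\rho(u,G))$, clipped to $[-1,1]$. The resulting class is admissible.

The functions $f_\cP$ are chosen separately, so $\Phi_\F=\frac1{2\kappa}\sum_\cP\beta_\cP\Phi_{\F_\cP}$ on both samples. Optimizing the classes $\F_\cP$ gives $m\Delta_\rho\ge\frac1{2\kappa}\sum_\cP\beta_\cP D^\pm(\cP)$ for each sign. Average these two bounds and apply Lemma~\ref{lem:partition}.
\end{proof}

The next lemma is the construction of \cite{ckr,frt}, with centers restricted to the unbalanced classes.

\begin{lemma}\label{lem:frt}
Some random hierarchy satisfies \eqref{eq:sep} with $\kappa=6(1+\ln p_*)$.
\end{lemma}

\begin{proof}
Call the unbalanced classes \emph{centers} and order them uniformly at random. Independently, let $\zeta$ be uniform on $[0,1)$, and put $t_j=2^{\zeta-j}$ for $j\ge1$. The $j$th label of $u\in V$ is the first center within distance $t_j$ of $u$, or a blank if there is none. For $r\in[2t_j,4t_j)\cap(0,2)$, let $\cP_r$ group the points whose first $j$ labels agree. A center has no blank label, so its cell has diameter at most $2t_j\le r$. Hence $(\cP_r)$ is a hierarchy.

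Fix $u,w\in V$. If their labels first differ at index $j$, they are separated only for $r<4t_j$. In that case, let $z$ be the first center whose $t_j$-ball meets $\{u,w\}$. This ball contains exactly one of the two points. Thus $t_j$ lies in the interval $I_z$ between $\rho(z,u)$ and $\rho(z,w)$, whose length is at most $\rho(u,w)$. Moreover, $z$ precedes every other center that is at least as close to $\{u,w\}$.

List the centers $z_1,\dots,z_{p_*}$ by increasing distance to $\{u,w\}$. The center $z_l$ precedes $z_1,\dots,z_{l-1}$ with probability $1/l$, independently of $\zeta$. Each $t_j$ has density $1/(t\ln2)$ on $[2^{-j},2^{1-j})$, so $\E\sum_jt_j\one\{t_j\in I_z\}\le\rho(u,w)/\ln2$. The left side of \eqref{eq:sep} is therefore at most
\[
\frac{4\rho(u,w)}{\ln2}\sum_{l=1}^{p_*}\frac1l\le6(1+\ln p_*)\,\rho(u,w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
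The upper bound is Theorem~\ref{thm:main}. The general lower bound follows from Lemmas~\ref{lem:hier} and~\ref{lem:frt}. If $\rho$ is an ultrametric, its closed $r$-balls form a hierarchy that separates $u$ and $w$ exactly when $r<\rho(u,w)$. Lemma~\ref{lem:hier} then applies with $\kappa=1$.

For the last assertion, let $S$ consist of $m\ge2$ non-isomorphic graphs. Place their isomorphism classes at independent uniform points of $[0,1]^2$, with $\rho$ the Euclidean distance. Put all other graphs in one $\rho$-class at distance $2$ from these, and take $S'$ inside that class. Then $p_*=m+1$ almost surely. By Jensen's inequality,
\[
\E\Wd_\rho\ge\int_0^1\frac{dr}{\sqrt{1+\pi mr^2}}=\Omega\Bigl(\frac{\ln m}{\sqrt m}\Bigr).
\]
Let $\mathcal L$ be the class of all admissible functions. Complexities are nonnegative and $\R_{S'}(\mathcal L)\le m^{-1/2}$, so $\Delta_\rho\le\R_S(\mathcal L)+m^{-1/2}$. Let $E_m$ be the expected $1$-Wasserstein distance between the empirical measure of the $m$ points and the uniform measure. Desymmetrization \cite[Lemma~6.3]{lt} gives $\E\R_S(\mathcal L)\le2E_m+m^{-1/2}$. The Ajtai--Koml\'os--Tusn\'ady theorem \cite{akt} states that $E_m=O(\sqrt{(\ln m)/m})$. Some outcome therefore has $\Wd_\rho/\Delta_\rho=\Omega(\sqrt{\ln m})$.
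\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wl}]
Here $\rho$ is an ultrametric. Put $b_\ell=w_\ell+\dots+w_L$ and $b_{L+1}=0$. The closed $r$-balls are the classes of $T_\ell$ for $r\in[b_{\ell+1},b_\ell)$, and there is a single ball for $r\ge b_1$. So $\int_0^2H(\cP_r)\,dr=\sum_\ell w_\ell H(\cP_{T_\ell})$. Combine Lemma~\ref{lem:hier} for $\kappa=1$ with Theorem~\ref{thm:main} and \eqref{eq:Hh}.
\end{proof}

\subsection{Perturbation and resampling}\label{app:across}

Suppose that $S$ lies in a set $K$. A cover of $K$ by balls of radius $r/2$ splits $S$ into cells of diameter at most $r$. The entries of one cell contribute at most $1$ to $\sum_i1/N_S(G_i,r)$. Hence
\begin{equation}\label{eq:cover}
\sum_{i=1}^m\frac1{N_S(G_i,r)}\le\min\{m,\mathcal N(K,\rho,r/2)\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:perturb}]
Apply Theorem~\ref{thm:main} with the identity permutation, and extend each integral to $[0,\tau/2]$. For each of the two samples, use the Cauchy--Schwarz inequality and \eqref{eq:cover} with $K=S\cup S'$.
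\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resample}]
Let $Y=\Phi(S)$, and let $Y_i$ be the value of $\Phi$ after deleting $G_i$. Jensen's inequality and $|f|\le1$ give $0\le Y-Y_i\le1$.

Adjoin to $\G$ a point $o$ at distance $1$ from every graph, and set $f(o)=0$ for all $f\in\F$. Since $\rho\le2$ and $|f|\le1$, this is a pseudo-metric space on which $\F$ is $1$-Lipschitz. Copies of $o$ do not affect $\Phi$. Apply Lemma~\ref{lem:one} with $x=G_i$, $y=o$, and $X$ consisting of the other graphs and $M$ copies of $o$. Letting $M\to\infty$ gives
\[
Y-Y_i\le12\int_0^{1/2}\frac{dr}{\sqrt{N_S(G_i,r)}}.
\]
Minkowski's integral inequality and \eqref{eq:cover} yield $\sum_i(Y-Y_i)^2\le v$.

If $\F$ is bounded by $T$ and the class of $G_i$ has $n$ entries in $S$, then \eqref{eq:addone} gives $Y-Y_i\le q_{n-1}$. We have $q_{n-1}^2\le1/n$, directly for $n=1$ and by \eqref{eq:q} for $n\ge2$. So the sum of squares is at most $p$. In both cases Lemma~\ref{lem:conc} gives the stated deviation bound.

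For the lower bound, let $\F$ consist of the functions that take an arbitrary sign on each of $p/2$ chosen classes and vanish elsewhere. Then $Y=\sum_ca(n_c)$, with the sum over the chosen classes. The variable $\E[Y\mid G_1]$ takes two equally likely values. With an independent $B\sim\mathrm{Bin}(m-1,1/p)$, their difference is
\[
\E[a(B+1)-a(B)]=\Pr(Z_B=0)=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl(1-\frac{1-\cos t}p\Bigr)^{m-1}dt\ge\frac1{2\pi}\sqrt{\frac pm}.
\]
The last step holds because the integrand is nonnegative, and is at least $1-mt^2/(2p)\ge\frac12$ for $|t|\le\sqrt{p/m}$. The variables $\E[Y\mid G_i]-\E Y$ are projections of $Y$ onto mutually orthogonal subspaces. Hence $\operatorname{Var}Y\ge m\operatorname{Var}\E[Y\mid G_1]\ge p/(16\pi^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
By \cite[Theorem~3.3]{mohri} and the contraction lemma, with probability at least $1-\delta$ all $f\in\F$ satisfy $L(f)-L_{S'}(f)\le2\gamma\R_{S'}(\F)+3\sqrt{\ln(2/\delta)/(2m)}$. Theorem~\ref{thm:main} is deterministic, so it bounds $\R_{S'}(\F)$ simultaneously for all reference samples $S$.
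\end{proof}

\end{document}
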